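# The Limits of Maximal Scheduling with Static Priorities under Independent Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Negi showed that maximal scheduling with a well chosen static priority vector achieves a fraction $1/\Delta_{\sf sp}$ of the optimal stability region, where $\Delta_{\sf sp}$ is the prioritized interference degree. Their tightness example times the packet arrivals against a given priority vector. We ask how much can be gained when the arrivals are independent Bernoulli processes and the best of all priority vectors is chosen for the network and its rates. In the worst case over general interference graphs, very little can be gained. For every $\Delta\ge3$ and $\varepsilon>0$, we construct a network with $\Delta_{\sf sp}=\Delta$ in which every fixed priority vector is unstable at a load of at most $(2+\varepsilon)/\Delta$ of capacity. For all large $N$, we construct a network of $N$ links in which every fixed priority vector is unstable at a load of at most $N^{-1+\varepsilon}$ of capacity, whereas $1/N$ is always achievable. Both constructions use equal arrival rates and initially empty queues. The guarantee of Li and Negi is therefore optimal within a factor of two as a function of the degree, and within a factor $N^{o(1)}$ as a function of the network size.

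## I. Introduction

Throughput optimal scheduling in a wireless network requires choosing among the independent sets of its interference graph, which the max-weight rule [2] does at a high computational cost. Maximal scheduling [3] is much cheaper, but it may lose a factor equal to the interference degree. Li and Negi [1] reduced this loss by scanning the links in a static order computed from the arrival rates. Their scheme guarantees a fraction $1/\Delta_{\sf sp}$ of the optimal stability region, for all bounded arrival processes that obey the strong law of large numbers.

It is natural to suspect that this guarantee is pessimistic. The tightness proof in [1] first fixes the priority vector, and then makes two links receive packets in alternate slots so that a third link starves. The tightness examples for maximal scheduling [3] and for longest queue first (LQF) scheduling [6], and the unstable examples for static priorities in [5], also use specially timed arrivals. The recent worst-case examples of Ganesan [7] serve a single batch in an unfavorable order. On the other hand, Dimakis and Walrand [8] showed that random arrivals can stabilize LQF where deterministic ones do not, and the simulations in [1], which use independent arrivals, find static priorities close to optimal in throughput. We know of no earlier nontrivial worst-case upper bound for the best priority vector under independent arrivals.

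In this paper, we give such bounds. Let $\gamma_{\sf B}$ be the scheduling efficiency under independent Bernoulli arrivals, when the priority vector may be chosen for the given rates by exhaustive search. Together with the guarantee of [1], our two theorems give

$$
\frac1\Delta\ \le\ \inf_{\text{networks with }\Delta_{\sf sp}=\Delta}\gamma_{\sf B}\ \le\ \frac2\Delta,
\qquad\qquad
\inf_{\text{networks with }N\text{ links}}\gamma_{\sf B}=N^{-1+o(1)} .
$$

The bounds concern one priority vector used for all time. This restriction is necessary, since a random mixture of $N+1$ vectors is throughput optimal [4]. The infima are over general interference graphs, and we make no claim about geometric models.

Both networks hide a good coloring among random compatible pairs of links. Kučera [9] used hidden colorings to defeat greedy coloring in a random order. For coloring, however, some order is always optimal. Here all $N!$ orders must fail, including those built from the hidden coloring. Moreover, the queues have memory, so a priority vector can create correlations that are absent from the arrivals. Controlling these correlations for all orders at once is the main work of the paper.

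Section II sets up the model. Section III treats networks of a given degree, Section IV treats networks of a given size, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Network Model

We use the single-hop model of [1]. The $N$ links are the vertices of an interference graph. Adjacent links *conflict*, and distinct nonadjacent links are *compatible*. Time is slotted, and a transmitting link sends one packet per slot. The queues start empty. At the end of each slot, link $v$ receives one packet with probability $\lambda_v$, independently across links and slots. Time intervals such as $[-w,0)$ denote sets of slots.

### B. Maximal Scheduling with Static Priorities

A priority vector is an ordering of the links. We say that $u$ is *ahead of* $v$, and $v$ is *behind* $u$, if $u$ has the higher priority. A link is *free* in a slot if no conflicting link ahead of it transmits. It transmits exactly when it is free and backlogged. The *picks* $u_1,u_2,\ldots$ of a slot are its transmitting links, listed from the highest priority down.

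### C. Performance Metrics

The network is *rate stable* if, with probability one, the long-run departure rate of every link equals its arrival rate. The optimal region $\Lambda_{\sf opt}$ is the convex hull of the indicator vectors of the independent sets. We define

$$
\gamma_{\sf B}=\sup\{\theta:\ \text{every rate vector in }\theta\Lambda_{\sf opt}\text{ is rate stable under some priority vector}\}.
$$

For a given priority vector, consider the largest independent set contained in some link together with its neighbors ahead of it. The prioritized interference degree $\Delta_{\sf sp}$ is the minimum size of this set over all priority vectors. By [1, Theorem 1 and Corollary 1],

$$
\gamma_{\sf B}\ \ge\ 1/\Delta_{\sf sp}\ \ge\ 1/N. \tag{1}
$$

In our networks all links have the same rate $\lambda$, and the links are partitioned into independent sets called *classes*. If there are $\chi$ classes, then serving them in turn shows that the rate vector lies in $\lambda\chi\Lambda_{\sf opt}$. Hence, if every priority vector is unstable,

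$$
\gamma_{\sf B}\le\lambda\chi. \tag{2}
$$

The following example shows what the constructions must prevent. Take links $a_1,\ldots,a_r,b_1,\ldots,b_r$ with $r\ge100$, where $a_i$ conflicts with $b_j$ whenever $i\ne j$. The sufficient condition of [1] admits a common rate of only $1/r$. Yet the common rate $1/200$ is stable for every $r$ if $a_1,\ldots,a_{50},b_{51},\ldots,b_{100}$ come first.

Indeed, these hundred queues form a positive recurrent chain that is empty at least half of the time. In each slot, with probability above $0.018$, they receive exactly two packets, both at $a$-links. If they were empty, these two links then transmit together and silence every $b$-link. Thus all $a$-links are free in a fraction $0.009$ of the slots, and symmetrically so are all $b$-links. A chance coincidence within a class has reserved the channel for the whole class.

### D. Stationary Limits

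We work with a stationary version of the schedule, which exists even when the network is unstable. The *history* of a link records its arrivals, its transmissions and whether it is backlogged, in all slots.

**Lemma 1.** *Fix $N$ and a common rate $\lambda$. To every graph and priority vector one can associate a stationary process of histories, indexed by $\mathbb Z$, with the following properties.*

- **(S1)** *The scheduling rule holds. An arrival makes a link backlogged in the next slot. A backlog begins only in this way, and ends only after a transmission. In particular, a link that has an arrival in slot $t'$ and is free in slot $t>t'$ transmits during $(t',t]$.*
- **(S2)** *Each link transmits in slot $0$ with probability at most $\lambda$. Equality holds if the network is rate stable.*
- **(S3)** *The arrivals are independent Bernoulli variables of mean $\lambda$. Those in slots $t,t+1,\ldots$ are independent of the set of links backlogged at the start of slot $t$. Those of $v$ and the links behind $v$ are independent of the histories of the links ahead of $v$.*
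- **(S4)** *The joint law of the histories of the links ahead of $v$ depends only on the ordered list of these links and the conflicts among them.*

*Proof:* See Appendix A.

From now on, $\mathbb P$ and $\mathbb E$ refer to this process, with the graph and the priority vector fixed.

## III. Networks with a Given Interference Degree

### A. The Network

Partition the links into classes of size $\Delta\ge3$. Links in the same class are compatible. Links in different classes conflict, except for a sparse set of *decoy pairs*.

**Lemma 2.** *Fix $K\ge1$ and $0<\beta<1/4$. For every sufficiently large multiple $N$ of $\Delta$, the decoy pairs can be chosen so that:*

1. *each link is in at most $\log N$ decoy pairs;*
2. *no three mutually compatible links contain a decoy pair;*
3. *any two disjoint sets of $\lceil\beta N\rceil$ links are joined by more than $KN$ decoy pairs.*

*Proof:* See Appendix B.

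No independent set has more than $\Delta$ links, and every link conflicts with the whole of some class. Considering the last link of any priority vector, we obtain $\Delta_{\sf sp}=\Delta$.

### B. Scheduling Efficiency

**Theorem 1.** *For every $\Delta\ge3$ and $0<\varepsilon<1$, there is a network with $\Delta_{\sf sp}=\Delta$ and $N/\Delta$ classes that is not rate stable under any priority vector when every link has Bernoulli arrivals of rate $(2+\varepsilon)/N$. Consequently,*

$$
1/\Delta\ \le\ \gamma_{\sf B}\ \le\ (2+\varepsilon)/\Delta .
$$

The idea is as follows. The links at the top of the order behave like a single-server queue, so the first pick of almost every slot is a link that has just received a packet. Such a link is essentially random. Whatever the order and the backlog may be, very few links have a backlogged classmate that comes before all their backlogged decoy partners. The slot therefore ends after at most two picks, although it could have carried $\Delta$ packets.

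*Proof:* See Appendix C.

## IV. Networks with a Given Number of Links

Theorem 1 lets $N$ grow with $\Delta$ fixed. We now show that static priorities can lose a factor almost as large as the network itself.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $N$, there are a network with $N$ links and a common rate $\lambda$ such that the rate vector lies in $N^{-1+\varepsilon}\Lambda_{\sf opt}$, and the network with Bernoulli arrivals is not rate stable under any priority vector. Consequently,*

$$
1/N\ \le\ \gamma_{\sf B}\ \le\ N^{-1+\varepsilon}.
$$

*Proof:* See Appendix H, which combines the lemmas below.

The rate $\lambda$ is now close to $1/N$, so even a very rare coincidence could supply a class with all the service it needs. We therefore use many more decoys, so that a class gains control of a slot only after many of its links have been picked.

### A. The Network

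Fix an integer $m\ge5$, let $n$ be a large integer, and put

$$
k=m(m-1),\qquad d=k-m-6,\qquad N=n^{k+1},\qquad \lambda=n^{-k}.
$$

Partition the links into $n^{2m+7}$ classes of size $n^{d-m}$. Links in the same class are compatible. Every other pair is compatible independently with probability $1/n$. The total arrival rate is $n$, and we will show that only $O(\log n)$ packets leave per slot. Throughout this section and its appendices, $n\to\infty$ and the implied constants depend only on $m$.

**Lemma 3.** *With probability tending to one, the graph has the following properties.*

- **(G1)** *Let $S$ be a set of at most $k+1$ links. In each class $C$, the number of links compatible with all of $S$ is $O(n^{d-m-|S\setminus C|}+\log n)$. The total number of such links in the classes disjoint from $S$ is $O(n^{k+1-|S|}+\log n)$.*
- **(G2)** *Let $1\le s\le k$ and $b=\lceil n^s\log^2n\rceil$. Given $b$ pairwise disjoint, possibly empty, sets of at most $s$ links each, all but at most $(s+1)b$ links are compatible with every member of at least one of the sets.*

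*Proof:* See Appendix D.

We assume (G1) and (G2) whenever the graph is fixed. A slot is *pinned at index* $i\le d$ if $i$ is the least index for which $u_1,\ldots,u_i$ include $m$ links of one class. Put $Z_t=n^{d-i}$ if slot $t$ is pinned at index $i$, and $Z_t=0$ if it is not pinned. Write $z=\mathbb EZ_0$, which is finite.

If slot $t$ has at least $i$ picks, where $i\le k+1$, then

$$
\#\{\text{links compatible with all of }u_1,\ldots,u_i\}=O(n^{k+1-i}+Z_t+\log n). \tag{3}
$$

To see this, apply (G1) to each class that meets these picks. If the slot is pinned at an index $i_0\le i$, at least $i_0-m$ of the picks lie outside the class. Otherwise at least $\min(i,d)-m$ do. By (3), it will suffice to bound $z$.

### B. Waiting Times and Backlogs

For $0\le j<d$, let $X_j$ consist of the first $(j+5)/\lambda$ links in the priority order, and let $W_j=n^{j+6}$. Note that

$$
|X_j|\le k/\lambda,\qquad \lambda W_j\le n^{-m-1}.
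$$

With $j$ fixed, a transmission by a link of $X_j$ is *clean* if, in the preceding $W_j$ slots, the link had an arrival and did not transmit. The first estimate says that links near the top seldom wait long.

**Lemma 4.** *For every priority vector and every $j$, the mean number of transmissions of $X_j$ in slot $0$ that are not clean is $O(\lambda W_j)$.*

*Proof:* See Appendix E.

The second estimate goes in the other direction. With $j$ fixed, a link is *blocked* if it is free in none of the slots $[-n^{j+1},0)$.

**Lemma 5.** *For every priority vector and every $j$, at least $1/\lambda$ links of $X_j$ are blocked, except with probability $O(\lambda n^{j+1}(1+z))$.*

*Proof:* See Appendix F.

### C. Filling the Slots

A blocked link is backlogged with probability at least of order $\lambda n^{j+1}$. If it is compatible with $j$ given picks with probability $n^{-j}$, then the blocked links offer about $n$ candidates for a further pick. Slots with so few picks should thus be very rare. The difficulty is that the priority vector is chosen after the graph, so this independence is not automatic. The next lemma recovers enough of it.

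**Lemma 6.** *With probability tending to one over the graph, every priority vector and every $0\le j<d$ satisfy*

$$
\mathbb P(\text{at most }j\text{ links of }X_j\text{ transmit in slot }0)=O\big(\lambda n^{j+8}(1+z)\big).
$$

*Proof:* See Appendix G.

By Lemmas 4 and 6, pick number $j+1$ almost always has an arrival in the last $W_j$ slots. A class contains too few such links to pin the slot. This gives an inequality $z\le o(1)(1+z)$, from which Theorem 2 follows.

## V. Conclusion

Neither independent traffic nor an exhaustive search over priority vectors substantially improves the worst-case guarantee of [1] on general interference graphs. The possible gain is at most a factor of two at a given prioritized interference degree, and at most a factor $N^{o(1)}$ at a given network size. We have not determined whether either of these remaining gains can be realized. It would also be of interest to find the corresponding limits in geometric networks.

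## Appendix A: Proof of Lemma 1

Record three bits for each link and slot: backlogged, transmitting and receiving a packet. Set them to zero before slot $1$, and shift time by a uniformly random element of $\{1,\ldots,H\}$. The resulting laws live on a compact product space. There are finitely many graphs and priority vectors, so all these laws converge weakly along one common sequence $H\to\infty$. We take the limits.

The probability of any event involving finitely many bits converges, and a further shift by one slot changes it by at most $1/H$. The limits are therefore stationary and satisfy (S1).

For any finite set of slots, (S3) holds conditionally on the shift once these slots are moved to positive times. The law of the arrivals then does not depend on the shift, so (S3) passes to the limit. Property (S4) holds for each $H$.

Finally, the probability in (S2) is the limit of the expected number of departures in $H$ slots, divided by $H$. This is at most $\lambda$. Under rate stability it equals $\lambda$, by bounded convergence. ∎

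## Appendix B: Proof of Lemma 2

Select each pair of links from different classes independently with probability $D/N$, where $D=32(K+1)/\beta^2$. Two disjoint sets of $\lceil\beta N\rceil$ links span at least $\beta^2N^2/2$ eligible pairs. By the Chernoff bound, they span at least $8(K+1)N$ selected pairs, except with probability $e^{-2(K+1)N}$. There are at most $3^N$ choices of the two sets.

The probability that some link is in more than $\log N$ selected pairs is at most $N(eD/\log N)^{\log N}=o(1)$. The expected number of mutually compatible triples containing a selected pair is at most $D^3+\Delta D^2$. Delete the selected pairs in these triples. With probability tending to one this removes fewer than $N$ pairs, and all three properties hold. ∎

## Appendix C: Proof of Theorem 1

Put $\delta=\varepsilon/(8\Delta)$. Choose $w$ so that $\sum_{\ell>w}e^{-\delta^2\ell/2}\le\delta/\Delta$. Use Lemma 2 with

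$$
K=w\Delta,\qquad \beta=\frac{\delta}{3w(\Delta+2)},
$$

and let $N\to\infty$. Put $\lambda=(2+\varepsilon)/N$, and suppose that some priority vector is rate stable.

Let $\mathcal B$ be the set of links backlogged at the start of slot $-w$, and let $\mathcal R$ be the set of links with an arrival in $[-w,0)$. These sets are independent by (S3). The probability that $\mathcal R$ contains a compatible pair is at most $N(\Delta+\log N)(\lambda w)^2=o(1)$.

*The first pick.* Let $X$ consist of the first $\lfloor(1-\delta)/\lambda\rfloor$ links. Let $\mathcal I$ be the event that all queues of $X$ are empty at the start of some slot in $[-w,0]$.

In the original system, $X$ sends a packet whenever it has one. If it was last empty $\ell$ slots ago, it has since received at least $\ell$ packets. For a given $\ell$ this has probability at most $e^{-\delta^2\ell/2}$, by the Chernoff bound. Passing to the stationary limit gives $\mathbb P(\mathcal I^c)\le\delta/\Delta$.

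Let $\mathcal J$ be the event that $\mathcal I$ holds, $\mathcal R$ contains no compatible pair, and some link of $X$ transmits in slot $0$. On $\mathcal I$, every link of $X$ that is backlogged in slot $0$ lies in $\mathcal R$. So on $\mathcal J$, exactly one link of $X$ transmits. It is the first pick, and it lies in $\mathcal R$. By (S2),

$$
\lambda|X|\le\mathbb P(\mathcal J)+\Delta\big(\mathbb P(\mathcal I^c)+o(1)\big),
$$

and hence $\mathbb P(\mathcal J)\ge1-2\delta-o(1)$.

*Exposed links.* If $u$ has a classmate in $\mathcal B$, let $f(u)$ be the one with the highest priority. Call $u$ *exposed* if $f(u)$ exists and at most $K$ decoy partners of $u$ lie in $\mathcal B$ ahead of $f(u)$. Put $b=\lceil\beta N\rceil$. We claim that fewer than $(\Delta+2)b$ links are exposed.

Suppose otherwise, and sort the exposed links by the position of $f(u)$, highest priority first. The first $\Delta b$ of them have at least $b$ distinct values of $f$. Let $S\subseteq\mathcal B$ consist of $b$ such values. Among the remaining exposed links, choose a set $S'$ of $b$ links outside $S$.

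For $u\in S'$, every member of $S$ is equal to or ahead of $f(u)$. Thus $u$ has at most $K$ decoy partners in $S$, and at most $Kb\le KN$ decoy pairs join $S$ to $S'$. This contradicts Lemma 2 and proves the claim.

The set of exposed links is determined by $\mathcal B$. Therefore $\mathcal R$ contains an exposed link with probability at most $\lambda w(\Delta+2)b\le\delta+o(1)$.

*The second pick.* Suppose that $\mathcal J$ holds, $u_1$ is not exposed, and slot $0$ has at least three picks. By Lemma 2, $u_2$ is a classmate of $u_1$. It is not in $\mathcal R$, so it is in $\mathcal B$.

Since $u_1$ is not exposed, more than $K$ of its decoy partners lie in $\mathcal B$ ahead of $u_2$. At most $w\Delta=K$ links transmit during $[-w,0)$, so one of these partners is still backlogged in slot $0$. The only pick that can be ahead of it is $u_1$. It is therefore free and transmits, contradicting the definition of $u_2$.

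Thus slot $0$ has three or more picks with probability at most $3\delta+o(1)$. The mean number of picks is at most $2+3\Delta\delta+o(1)<2+\varepsilon$, which contradicts (S2). The bounds on $\gamma_{\sf B}$ follow from (1) and (2). ∎

## Appendix D: Proof of Lemma 3

Each count in (G1) is binomial, with mean at most the displayed power of $n$. A binomial variable of mean $\mu$ is at least $x\ge6\mu$ with probability at most $2^{-x}$. There are only polynomially many choices of $S$ and $C$, so a union bound gives (G1).

If (G2) fails, there are $b$ links outside the given sets, none of which is compatible with all members of any one set. For a fixed choice of the sets and these links, the probability is at most

$$
(1-n^{-s})^{b^2}\le e^{-b\log^2n}.
$$

There are at most $(N+1)^{(s+1)b}=e^{O(b\log n)}$ choices. ∎

## Appendix E: Proof of Lemma 4

Put $s=j+5$, $W=W_j=n^{s+1}$, $b=\lceil n^s\log^2n\rceil$ and $\delta=1/(8s+8)$. Divide $X_j$ into $O(1)$ consecutive groups, numbered $g=1,2,\ldots$, each with at most $\delta/\lambda$ links. Put $w_g=(8s)^gb$, which is at most $W$ for large $n$.

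An arrival is *isolated* if its link has no other arrival within $2W$ slots on either side. A transmission in group $g$ is *prompt* if it is the first transmission of its link after an isolated arrival, and occurs at most $w_g$ slots after that arrival. All other transmissions are *late*. Two prompt transmissions of one link are more than $W$ slots apart.

Let $e_g$ be the mean number of late transmissions per slot in groups $1,\ldots,g$, with $e_0=0$. For $v$ in group $g$, let $\beta_v$ be the probability that $v$ is free in none of $w_g$ given consecutive slots. By (S1), (S3) and stationarity, $v$ makes a prompt transmission in slot $0$ with probability at least $\lambda(1-4\lambda W)(1-\beta_v)$. By (S2),

$$
e_g\le e_{g-1}+\lambda\sum_{v\text{ in group }g}(\beta_v+4\lambda W). \tag{4}
$$

Fix a window of $w=w_g$ slots, and consider only groups $1,\ldots,g$. The prompt transmissions in the window come from distinct arrivals. For groups before $g$, these arrivals lie in a fixed interval of $w+w/(8s)$ slots. For group $g$, they lie in a fixed interval of $2w$ slots. The mean number of such arrivals is at most $(s+1/4)w$.

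By the Chernoff bound, except with probability $e^{-\Omega(w)}=o(\lambda)$, the window has at most $(s+1/2)w$ prompt transmissions. In that case at least $w/(2s+2)$ of its slots have at most $s$ of them. By Markov's inequality, except with probability $(4s+4)e_g$, at most $w/(4s+4)$ slots contain a late transmission.

Outside these two exceptions, there remain at least $w/(4s+4)\ge b$ slots with at most $s$ transmissions, all prompt. Their sets of transmitting links are pairwise disjoint. By (G2), all but $(s+1)b$ links of group $g$ are free in one of these slots. Hence

$$
\lambda\sum_{v\text{ in group }g}\beta_v\ \le\ \lambda(s+1)b+\delta\big((4s+4)e_g+o(\lambda)\big)\ \le\ \tfrac12e_g+O(\lambda W).
$$

With (4), this gives $e_g\le2e_{g-1}+O(\lambda W)$. There are $O(1)$ groups, so $e_g=O(\lambda W)$ for every $g$.

A prompt transmission is clean unless the same link made a late transmission in the preceding $W$ slots. Each late transmission affects at most one prompt transmission in this way. So the rate of transmissions that are not clean is at most twice the rate of late ones. ∎

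## Appendix F: Proof of Lemma 5

Put $w=n^{j+1}$, $i=j+3$ and $K=4i+2$, so that $|X_j|=(i+2)/\lambda$. Call a link *deep* if it is free in some slot of $[-Kw,0)$ in which at least $i$ links ahead of it transmit. By (3), the number of deep links is

$$
O(n^{k-1})+O\Big(\sum_{t\in[-Kw,0)}Z_t\Big).
$$

By Markov's inequality, this is at most $1/(2\lambda)$ except with probability $O(\lambda wz)$.

Let $\mathcal O$ be the set of links of $X_j$ that are neither blocked nor deep. If $v\in\mathcal O$ has an arrival in $[-Kw,-w)$, then by (S1) it transmits during $[-Kw,0)$. It does so as one of the first $i$ picks of a slot. Hence at most $iKw$ members of $\mathcal O$ have such an arrival.

Reveal the histories in priority order. Whether $v\in\mathcal O$ is determined before the arrivals of $v$ are revealed. By (S3), successive members of $\mathcal O$ therefore have such an arrival independently, each with probability $(1-o(1))\lambda(K-1)w$. Extend this sequence of trials by independent coins if $\mathcal O$ runs out.

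The first $\lceil(i+1/2)/\lambda\rceil$ trials have a mean number of successes equal to

$$
(1-o(1))\,(i+\tfrac12)(K-1)\,w=(1-o(1))\,(iK+i+\tfrac12)\,w .
$$

By the Chernoff bound, they have more than $iKw$ successes except with probability $e^{-\Omega(w)}=o(\lambda)$. In that case $|\mathcal O|\le(i+1/2)/\lambda$. If also at most $1/(2\lambda)$ links are deep, then at least $1/\lambda$ links of $X_j$ are blocked. ∎

## Appendix G: Proof of Lemma 6

### A. A Moment Bound

The following estimate is in the spirit of the concentration bounds for polynomials of Kim and Vu [10]. We prove it directly, because it involves a function $\phi$ that need not have low degree.

**Lemma 7.** *Let $\rho$ contain each element of a finite set $U$ independently with probability $1/n$. Let $\omega$ be an independent random object. Suppose that $\omega$ determines an event $\mathcal E$, sets $T,Y\subseteq U$, and a function $\phi(\rho)\in\{0,1\}$ that depends only on $\rho\cap Y$. Let $0<\eta\le1$, and assume that:*

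- *on $\mathcal E$, we have $T\cap Y=\emptyset$, $|T|\le k$ and $|Y|\le\eta/\lambda$;*
- *$\mathbb P(\mathcal E,\ u\in T)\le\lambda$ for every $u\in U$;*
- *$\mathbb P(\mathcal E,\ A\subseteq T)\le(\eta/n)^{|A|}$ for every $A\subseteq U$.*

*Define*

$$
F(\rho)=\mathbb E_\omega\Big[\mathbf 1_{\mathcal E}\,\big(n^{|T|}\mathbf 1_{\{T\subseteq\rho\}}-1\big)\,\phi(\rho)\Big].
$$

*Then for every fixed $R$ and all $n\ge n_0(k,R)$, with probability at least $1-n^{-R}$ over $\rho$,*

$$
|F(\rho)|\le n^{-1/2}\,\mathbb P(\mathcal E)+n\eta .
$$

*Proof:* Fix an even $r>4R$, and expand $\mathbb E_\rho F^r$ using independent copies $\omega_1,\ldots,\omega_r$. Only copies that all satisfy $\mathcal E$ contribute. Fix such copies and average over $\rho$.

If some $T_a$ is disjoint from $T_c\cup Y_c$ for all $c\ne a$, then $n^{|T_a|}\mathbf 1_{\{T_a\subseteq\rho\}}-1$ has mean zero and is independent of all other factors. The average is then zero. In every case, its absolute value is at most

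$$
\mathbb E_\rho\prod_a\big(n^{|T_a|}\mathbf 1_{\{T_a\subseteq\rho\}}+1\big)\ \le\ 2^r\,n^{\sum_a|T_a|-|\bigcup_aT_a|}. \tag{5}
$$

In a nonzero term, every $T_a$ meets $T_c\cup Y_c$ for some $c\neq a$. So either at least $r/2$ indices $a$ have such a $c<a$, or at least $r/2$ have such a $c>a$. Since (5) is symmetric, it suffices to treat the first case. We fix the $r/2$ indices, at the cost of a factor $2^r$.

Reveal the copies in order. Write $T^*=\bigcup_{c<a}T_c$ and $Y^*=\bigcup_{c<a}Y_c$. Copy $a$ contributes the factor $\mathbf 1_{\mathcal E}\,n^{|T_a\cap T^*|}$ to the power of $n$ in (5). Given the earlier copies, the mean of this factor on the event that $T_a$ meets $T^*\cup Y^*$ is at most

$$
\sum_{\emptyset\ne A\subseteq T^*}n^{|A|}(\eta/n)^{|A|}+\lambda|Y^*|\ \le\ (2^{rk}+r)\,\eta .
$$

Its unrestricted mean is at most $\mathbb P(\mathcal E)+(2^{rk}+r)\eta$. Therefore

$$
\mathbb E_\rho F^r\le C_{k,r}\big(\eta\,(\mathbb P(\mathcal E)+\eta)\big)^{r/2}.
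$$

By Markov's inequality, $|F|\le n^{1/4}\sqrt{\eta(\mathbb P(\mathcal E)+\eta)}$ except with probability $C_{k,r}n^{-r/4}$. By the inequality of arithmetic and geometric means, this threshold is at most $n^{-1/2}\mathbb P(\mathcal E)+n\eta$. ∎

### B. Good Links

Fix $j$, and put

$$
w=n^{j+1},\quad W=W_j,\quad \eta=n\lambda W\le1,\quad M=2k,\quad B=\lfloor1/(2M\lambda)\rfloor .
$$

Fix a priority vector, and let $v^*$ be the first link behind $X_j$. For $v\in X_j\cup\{v^*\}$, let $\mathcal A_v$ be the event that the links ahead of $v$ satisfy three conditions:

- at most $j$ of them transmit in slot $0$;
- these transmissions are clean;
- at most $nW$ of them transmit during $[-w,0)$.

If $\mathcal A_v$ holds, then so does $\mathcal A_u$ for every $u$ ahead of $v$.

We define the *good* links of $X_j$ recursively, in priority order. Let $c_v$ be the number of good links ahead of $v$ that are blocked. For $0\le\ell<M$, put

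$$
\mathcal E_{v,\ell}=\mathcal A_v\cap\{\ell B\le c_v<(\ell+1)B\}.
$$

The link $v$ is good if, for every such $\ell$,

$$
\mathbb P(\mathcal E_{v,\ell},\ v\text{ blocked})\ \le\ n^j\,\mathbb P(\mathcal E_{v,\ell},\ v\text{ blocked},\ v\text{ free in slot }0)+n^{-1/2}\,\mathbb P(\mathcal E_{v,\ell})+n\eta. \tag{6}
$$

Goodness does not depend on the realized arrivals. By (S4), it depends only on the ordered list consisting of $v$ and the links ahead of it, and on the conflicts among them.

Now draw the graph at random, and condition on the conflicts among the links ahead of $v$. Apply Lemma 7 with $\mathcal E=\mathcal E_{v,\ell}$ and the following choices:

- $\omega$ consists of the histories of the links ahead of $v$;
- $U$ is the set of links ahead of $v$ and outside its class;
- $\rho$ is the set of members of $U$ compatible with $v$;
- $T$ and $Y$ are the sets of members of $U$ that transmit in slot $0$ and during $[-w,0)$, respectively;
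- $\phi(\rho)$ indicates that $v$ is blocked.

The set $\rho$ is independent of $\omega$, by (S4). On $\mathcal E$, cleanness gives $T\cap Y=\emptyset$, and we have $|T|\le j$ and $|Y|\le nW=\eta/\lambda$. The second hypothesis follows from (S2). The third holds because every member of $T$ has an arrival in $[-W,0)$, and $\lambda W=\eta/n$.

The link $v$ is free in slot $0$ exactly when $T\subseteq\rho$, and $n^{|T|}\le n^j$ on $\mathcal E$. So the conclusion of Lemma 7 implies (6). Taking $R$ large, we find that $v$ fails to be good with conditional probability at most $N^{-6k}$.

Expose the graph one link at a time. For a fixed ordered list $X_j$, the probability that at least $1/(2\lambda)$ of its links are not good is at most $2^{k/\lambda}N^{-3k/\lambda}$. There are at most $N^{k/\lambda}$ such lists. Hence, with probability tending to one, *for every priority vector and every $j$, fewer than $1/(2\lambda)$ links of $X_j$ are not good.* Fix such a graph that also satisfies Lemma 3.

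### C. The Recursion

For $0\le\ell\le M$, let $\mathcal L_\ell$ be the event that some $v\in X_j\cup\{v^*\}$ satisfies $\mathcal A_v$ and $c_v\ge\ell B$. Put $\pi_\ell=\mathbb P(\mathcal L_\ell)$. Note that $\mathcal E_{v,\ell}\subseteq\mathcal L_\ell$.

On $\mathcal L_{\ell+1}$, the counter $c_v$ rises from $\ell B$ to $(\ell+1)B$ at $B$ good blocked links, each of which satisfies $\mathcal E_{v,\ell}$. Thus

$$
B\,\pi_{\ell+1}\le\sum_{v\text{ good}}\mathbb P(\mathcal E_{v,\ell},\ v\text{ blocked}). \tag{7}
$$

If $v$ is blocked, is free in slot $0$, and has an arrival in $[-w,0)$, then it transmits in slot $0$. By (S3), this arrival event is independent of the other two conditions and of $\mathcal E_{v,\ell}$. It has probability at least $\lambda w/2$. At most $j+1$ links $v$ both satisfy $\mathcal A_v$ and transmit in slot $0$. Therefore

$$
\frac{\lambda w}{2}\sum_{v\in X_j}\mathbb P(\mathcal E_{v,\ell},\ v\text{ blocked},\ v\text{ free in slot }0)\le(j+1)\,\pi_\ell. \tag{8}
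$$

Combine (6), (7) and (8), using $w=n^{j+1}$, $|X_j|=O(B)$ and $1/\lambda=O(B)$. This gives

$$
\pi_{\ell+1}=O(n^{-1/2}\pi_\ell+n\eta).
$$

After $M=2k$ steps, we obtain $\pi_M=O(\lambda+n\eta)=O(\lambda n^{j+8})$.

Finally, suppose that at most $j$ links of $X_j$ transmit in slot $0$. Then $\mathcal L_M$ holds, with $v=v^*$, unless one of the following three events occurs.

1. A transmission of $X_j$ in slot $0$ is not clean. By Lemma 4, this has probability $O(\lambda W)$.
2. More than $nW$ links of $X_j$ transmit during $[-w,0)$. A link with a clean transmission there has an arrival in $[-2W,0)$, and the mean number of such arrivals is at most $2kW$. So there are more than $nW/2$ such links with probability $o(\lambda)$. By Lemma 4 and Markov's inequality, there are more than $nW/2$ other transmissions with probability $O(\lambda w)$.
3. Fewer than $MB$ good links are blocked. Then fewer than $1/\lambda$ links of $X_j$ are blocked. By Lemma 5, this has probability $O(\lambda w(1+z))$.

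Adding these bounds to $\pi_M$ proves Lemma 6. ∎

## Appendix H: Proof of Theorem 2

Fix a graph satisfying Lemmas 3 and 6, and any priority vector. We first bound the probability that slot $0$ is pinned at index $i\le d$.

Let $\mathcal H_i$ be the event that, for every $0\le j<i$, the pick $u_{j+1}$ exists and has an arrival in $[-W_j,0)$. If $\mathcal H_i$ fails, then for some $j<i$, either at most $j$ links of $X_j$ transmit or one of their transmissions is not clean. By Lemmas 4 and 6,

$$
\mathbb P(\mathcal H_i^c)=O\big(\lambda n^{i+7}(1+z)\big). \tag{9}
$$

If $\mathcal H_i$ holds and the slot is pinned at $i$, then the picks at some indices $i_1<\cdots<i_m=i$ lie in one class $C$. Fix these indices, for which there are $O(1)$ choices, and reveal the histories in priority order. The class $C$ is known once $u_{i_1}$ has been found.

For $2\le a\le m$, put $j=i_a-1$, and condition on the histories up to and including that of $u_j$. On the event in question, fewer than $m$ of $u_1,\ldots,u_j$ lie in $C$. By (G1), the number of links of $C$ compatible with all of them is $O(n^{d-1-j}\log n)$. By (S3), each such link behind $u_j$ has an arrival in $[-W_j,0)$ with conditional probability at most $\lambda W_j=n^{j+6-k}$.

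So the conditional probability that $u_{j+1}$ lies in $C$ and has such an arrival is

$$
O(n^{d+5-k}\log n)=O(n^{-m}).
$$

Multiplying over $a=2,\ldots,m$ gives

$$
\mathbb P(\mathcal H_i,\ \text{slot }0\text{ is pinned at }i)=O(n^{-m(m-1)})=O(\lambda). \tag{10}
$$

From (9) and (10),

$$
z=\sum_{i\le d}n^{d-i}\,\mathbb P(\text{slot }0\text{ is pinned at }i)=O\big(\lambda n^{d+7}(1+z)\big)=O\big(n^{1-m}(1+z)\big).
$$

Since $z$ is finite, it follows that $z=o(1)$. By (3) with $i=k+1$, the mean number of picks in slot $0$ is at most

$$
k+1+O(z+\log n)=O(\log n).
$$

Rate stability would make this mean equal to $N\lambda=n$, by (S2). So for large $n$, no priority vector is rate stable.

There are $n^{2m+7}$ classes, so the rate vector lies in $\theta\Lambda_{\sf opt}$, where

$$
\theta=\lambda n^{2m+7}=N^{-1+(2m+8)/(m^2-m+1)} .
$$

Choose $m$ so that $(2m+8)/(m^2-m+1)<\varepsilon$. For a general large $N$, take the largest $n$ with $n^{k+1}\le N$, and add links without conflicts. They do not affect the other links, and $n^{k+1}=(1-o(1))N$. The theorem now follows from (1) and (2). ∎
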